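# A PRIORI CONVERGENCE RATES FOR POD IN LINEAR-QUADRATIC OPTIMAL CONTROL WITH SNAPSHOTS FROM ARBITRARY NONZERO CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study POD Galerkin approximations of control-constrained linear-quadratic problems for autonomous parabolic equations with finitely many time-independent actuators, which satisfy a mild regularity condition. The basis is computed from time-continuous state snapshots alone, with one run from rest per actuator. We prove that any nonzero controls for these runs yield an a priori rate for the optimal control. For symmetric operators the error with $\ell$ modes is $o(\ell^{-3\beta/2})$, where $\beta$ is an explicit smoothing exponent. If the controls set in at finite order, as nonzero piecewise polynomials do, the error is $O(e^{-c\sqrt\ell})$. For symmetric operators with bounded spectral gaps we construct actuators showing that neither the exponent $3\beta/2$ nor the root-exponential order can be improved.

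*Mathematics Subject Classification.* 35K90, 49M41, 65M15, 93B11.

*Key words and phrases.* Optimal control, proper orthogonal decomposition, a priori error estimates, propagation of smallness.

## 1. Introduction

In optimal control with proper orthogonal decomposition (POD), one simulates the system for a reference control, extracts $\ell$ modes from the snapshots, and optimizes the resulting Galerkin model. Hinze and Volkwein [7] proved the basic error estimate for this procedure. Their bound reduces to sums of neglected eigenvalues if the snapshots come from the optimal state, the optimal adjoint state and their time derivatives. These trajectories are unknown when the basis is built. Even with the optimal state snapshots, an adjoint projection error remains for which they have no rate [7, Remark 4.10]. For snapshots from another control, convergence is known when the basis is complete [3, 18], but to our knowledge no rate is available. This gap is pointed out in the survey [5].

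We close it for autonomous equations with finitely many time-independent actuators. Neither adjoint snapshots nor time derivatives nor any information on the optimal control is needed. The following statement summarizes Theorems 4.5, 5.2 and 5.3 for symmetric operators. Nonsymmetric coercive operators are covered by Theorem 4.5 with a smaller algebraic exponent.

**Main result:** Let the actuators satisfy the regularity condition (2.2) with exponent $\gamma\in(0,1/2]$. Put $\beta=\gamma$ if the cost has a terminal term and $\beta=\gamma+1/2$ otherwise. Compute the POD basis from one state trajectory per actuator, started from rest and driven by an arbitrary nonzero $L^2$ control. Then the optimal control $\bar u$ and its POD approximation $\bar u^\ell$ satisfy

$$\|\bar u-\bar u^\ell\|=o(\ell^{-3\beta/2}).$$

If the reference controls have finite order (Definition 3.1), then for some $\theta,c>0$

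$$\|\bar u-\bar u^\ell\|\le C\Big(\sum_{i>\ell}\lambda_i\Big)^{\theta}\le C'e^{-c\sqrt\ell},$$

where the $\lambda_i$ are the POD eigenvalues of the reference runs. If the spectrum has bounded gaps, the first rate is attained up to logarithms for a suitable actuator, smooth reference control and target. For another actuator, no space of dimension $\ell$ gives an error below $ce^{-C\sqrt\ell}$ for all normalized targets.

The exponent $3/2$ arises as follows. With $\ell$ modes the reference run is reproduced up to $e^{-L}$, where $L\sim\sqrt\ell$. After a shift in time, the Laplace transform of a nonzero control cannot decay exponentially. Hence the transfer function is reproduced up to $e^{-cL}$ at frequencies of order $L$. Analytic continuation carries this smallness up to frequencies of order $L^3$, and beyond them parabolic smoothing takes over. In Section 5 all these steps are made sharp at once.

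We comment on related work. The dependence on the reference control has mostly been handled by a posteriori estimates [18] or by adapting the basis to the optimization problem [1, 2, 9, 10, 11]. Bases that serve all inputs can be built from resolvent solves instead of simulations [4, 19]. Root-exponential decay of Gramian singular values for analytic systems is known [6, 14], and Proposition 3.5 is a version of that fact. The principle that one input can determine the response to all inputs underlies Titchmarsh's convolution theorem [17] and the fundamental lemma of Willems et al. [20]; see [13] for infinite-dimensional systems. Theorem 4.4 is a quantitative form of this principle for parabolic Galerkin models.

Section 2 states the control problem, and Section 3 describes its POD discretization. The error estimates are proved in Section 4 and their sharpness in Section 5.

## 2. The linear-quadratic optimal control problem

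Let $V\subset H$ be real separable Hilbert spaces, with $V$ dense in $H$ and $\|\varphi\|_H\le c_V\|\varphi\|_V$. Let $a$ be a bilinear form on $V$ such that, for some $\vartheta\in[0,\pi/2)$,

$$a(\varphi,\varphi)=\|\varphi\|_V^2,\qquad |a(\varphi,\psi)-a(\psi,\varphi)|\le2\tan\vartheta\,\|\varphi\|_V\|\psi\|_V. \tag{2.1}$$

Every bounded coercive form is of this type if its symmetric part is taken as the inner product in $V$. The symmetric case is $\vartheta=0$. We write $A$ for the associated operator and set

$$q=2-2\vartheta/\pi\in(1,2].$$

The actuators $b_1,\dots,b_m\in V'$ are assumed to satisfy, for some $M>0$ and $\gamma\in(0,1/2]$,

$$|\langle b_j,\varphi\rangle|\le M\|\varphi\|_H^{2\gamma}\|\varphi\|_V^{1-2\gamma}\quad\text{for all }\varphi\in V. \tag{2.2}$$

Actuators in $H$ have $\gamma=1/2$. For $V=H^1(\Omega)$ on a bounded Lipschitz domain, Neumann actuators in $L^2(\partial\Omega)$ have $\gamma=1/4$ by the multiplicative trace inequality.

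Let $\mathcal U=L^2(0,T;\mathbb R^m)$, and let $X$ be either $V$ or a finite-dimensional subspace of $V$. The state $y_X(u)$ is the $X$-valued solution of

$$\frac{\mathrm d}{\mathrm dt}\langle y_X,\psi\rangle_H+a(y_X,\psi)=\sum_{j=1}^m u_j\langle b_j,\psi\rangle\quad(\psi\in X),\qquad y_X(0)=0. \tag{2.3}$$

For a single actuator $b$ and a scalar control $u$ we denote it by $y_X[b,u]$. We omit the index $X=V$.

Let $\alpha_1,\alpha_2\ge0$ with $\alpha_1+\alpha_2>0$, let $\sigma>0$, and let $(z_1,z_2)\in L^2(0,T;H)\times H$ be a target. Define

$$\mathcal S_Xu=\big(\sqrt{\alpha_1}\,y_X(u),\sqrt{\alpha_2}\,y_X(u)(T)\big),\qquad z=(\sqrt{\alpha_1}\,z_1,\sqrt{\alpha_2}\,z_2).$$

For a nonempty closed convex set $\mathcal U_{\mathsf{ad}}\subset\mathcal U$, the problem

$$\min_{u\in\mathcal U_{\mathsf{ad}}}\ \hat J_X(u)=\frac12\|\mathcal S_Xu-z\|^2+\frac\sigma2\|u\|^2 \tag{$\mathbf P_X$}$$

has a unique solution $\bar u_X$ [12]. Thus $\bar u=\bar u_V$ is the optimal control. We put

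$$\beta_1=\gamma+\tfrac12,\qquad\beta_2=\gamma,\qquad \beta=\begin{cases}\beta_1&\text{if }\alpha_2=0,\\ \beta_2&\text{if }\alpha_2>0.\end{cases}$$

The next estimate is a variant of [7, Theorem 4.7].

**Proposition 2.1.** *We have $\|\bar u-\bar u_X\|\le2\sigma^{-1}\hat J(\bar u)^{1/2}\|\mathcal S-\mathcal S_X\|$.*

*Proof.* Put $d=\bar u-\bar u_X$ and $\mathcal E=\mathcal S-\mathcal S_X$. Testing each of the two variational inequalities with the other solution and adding them gives

$$\sigma\|d\|^2+\|\mathcal S_Xd\|^2\le-\langle\mathcal S\bar u-z,\mathcal Ed\rangle-\langle\mathcal E\bar u,\mathcal S_Xd\rangle.$$

Hence $\sigma\|d\|^2\le\|\mathcal E\|\|\mathcal S\bar u-z\|\|d\|+\frac14\|\mathcal E\|^2\|\bar u\|^2$. Therefore

$$\sigma\|d\|\le\|\mathcal E\|\big(\|\mathcal S\bar u-z\|+\tfrac12\sqrt\sigma\|\bar u\|\big)\le2\|\mathcal E\|\hat J(\bar u)^{1/2}.\qquad\square$$

**Remark 2.2.** The factor $\hat J(\bar u)$ is bounded by the cost of any admissible control. A nonzero initial value or a fixed source is handled by subtracting the uncontrolled solution from the state and the target. The snapshots and the reduced model then refer to the controlled part. ◊

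In Sections 3 and 4, positive constants $c,C$ depend only on $T,m,c_V,\vartheta,M,\gamma,\alpha_1,\alpha_2$ and the reference controls. In particular, they do not change if $V$ is replaced by a conforming finite element space.

## 3. The POD Galerkin discretization

### 3.1. Reference controls and the POD basis

For $r>0$ let $D_r=\{s\in\mathbb C:|s-r|\le r/8\}$.

**Definition 3.1.** The *onset* $t_0$ of a nonzero $g\in L^2(0,T)$ is the largest $t$ such that $g=0$ a.e. on $(0,t)$. Put

$$\mathfrak m_g(r)=\max_{s\in D_r}\Big|\int_{t_0}^Te^{-s(t-t_0)}g(t)\,\mathrm dt\Big|.$$

We say that $g$ has *finite order* if $\mathfrak m_g(r)\ge r^{-\nu}$ for some $\nu\ge0$ and all large $r$.

**Remark 3.2.** If $g(t_0+t)\sim\xi t^k$ as $t\downarrow0$, with $\xi\ne0$, then the integral at $s=r$ is asymptotic to $\xi\,\Gamma(k+1)r^{-k-1}$. Thus all nonzero piecewise polynomials and sinusoids have finite order.

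Moreover, for every $g\in L^2(0,T)$, the control $g+\xi$ has finite order for almost every constant $\xi\in\mathbb R$. Indeed, its onset is $0$ for all but at most one $\xi$. With $s_k=(9/8)^k$, the set of $\xi$ such that $|\int_0^Te^{-s_kt}(g+\xi)\,\mathrm dt|<s_k^{-2}$ has measure $O(1/s_k)$. The claim follows from the Borel–Cantelli lemma, since $D_r$ contains some $s_k$ for large $r$. ◊

Given nonzero $g_1,\dots,g_m\in L^2(0,T)$, we consider two snapshot ensembles:

- **(I)** the $m$ trajectories $y^j=y[b_j,g_j]$;
- **(II)** the single trajectory $y^1=y((g_1,\dots,g_m))$.

The POD operator

$$\mathcal R\psi=\sum_j\int_0^T\langle\psi,y^j(t)\rangle_V\,y^j(t)\,\mathrm dt$$

has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $V$-orthonormal eigenvectors $\psi_i$. Let $V^\ell$ be the span of those $\psi_i$, $i\le\ell$, for which $\lambda_i>0$. Let $\mathcal P^\ell$ be the $V$-orthogonal projection onto $V^\ell$, and put $\bar u^\ell=\bar u_{V^\ell}$. As is well known,

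$$\sum_j\|y^j-\mathcal P^\ell y^j\|_{L^2(0,T;V)}^2=\Lambda_\ell:=\sum_{i>\ell}\lambda_i, \tag{3.1}$$

and no space of dimension at most $\ell$ gives a smaller value.

### 3.2. The Galerkin scheme in the frequency domain

We complexify all spaces, extend controls by zero, and denote Laplace transforms by a hat. Fix $b$ satisfying (2.2). The transform of $y_X[b,u]$ is $\hat uF_X$, where $F_X(s)\in X$ solves

$$s\langle F_X(s),\psi\rangle_H+a(F_X(s),\psi)=\langle b,\bar\psi\rangle\quad(\psi\in X).$$

Let $\Sigma=\{s\ne0:|\arg s|<\pi-\vartheta\}$ and $\mathfrak c(s)=\cos\frac12(|\arg s|+\vartheta)$. Note that $\mathfrak c(s)\ge c$ for $\operatorname{Re}s\ge0$.

**Lemma 3.3.** *The function $F_X$ is holomorphic in $\Sigma$, where*

$$\|F_X(s)\|_V\le\frac{M|s|^{-\gamma}}{\mathfrak c(s)},\qquad\|F_X(s)\|_H\le\frac{M|s|^{-\beta_1}}{\mathfrak c(s)}.$$

*It is also holomorphic, with $\|F_X(s)\|_V\le C$, for $|s|\le1/(2c_V^2)$.*

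*Proof.* By (2.1), $|\arg a(\varphi,\varphi)|\le\vartheta$ for complex $\varphi\neq0$. Hence

$$\big|s\|\varphi\|_H^2+a(\varphi,\varphi)\big|\ge\mathfrak c(s)\,n(\varphi)^2,\qquad n(\varphi)^2:=|s|\|\varphi\|_H^2+\|\varphi\|_V^2. \tag{3.2}$$

Condition (2.2) persists for complex $\varphi$: rotate $\varphi$ so that $\langle b,\varphi\rangle$ is real and pass to the real part. Thus $|\langle b,\varphi\rangle|\le M|s|^{-\gamma}n(\varphi)$. The Lax–Milgram lemma gives existence, holomorphy and $n(F_X(s))\le M|s|^{-\gamma}/\mathfrak c(s)$.

For $|s|\le1/(2c_V^2)$, the left side of (3.2) is at least $\frac12\|\varphi\|_V^2$, which gives the last claim. $\square$

We measure the error of the reduced model over all controls by

$$E_1(X,b)=\sup_{\|u\|\le1}\|y[b,u]-y_X[b,u]\|_{L^2(0,T;H)},$$

$$E_2(X,b)=\sup_{\|u\|\le1}\|(y[b,u]-y_X[b,u])(T)\|_H.$$

Put $\Delta=F_V-F_X$. Plancherel's theorem and Fourier inversion on a line $\operatorname{Re}s=\rho>0$ give

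$$E_1\le e^{\rho T}\sup_{\omega\in\mathbb R}\|\Delta(\rho+\mathrm i\omega)\|_H,\qquad E_2\le e^{\rho T}\Big(\int_{\mathbb R}\|\Delta(\rho+\mathrm i\omega)\|_H^2\,\mathrm d\omega\Big)^{1/2}. \tag{3.3}$$

By Lemma 3.3, $E_1+E_2\le C$. The same argument shows $\|\mathcal S_X\|\le C$.

### 3.3. Approximation of the reference trajectories

The proof of the next result uses the standard device of integrating the error equation in time, cf. [16].

**Proposition 3.4.** *For $u\in\mathcal U$ and $y=y(u)$,*

$$\|y-y_{V^\ell}(u)\|_{L^2(0,T;H)}\le C\|y-\mathcal P^\ell y\|_{L^2(0,T;V)}.$$

*Proof.* Define the Ritz projection $\Pi$ onto $V^\ell$ by $a(\varphi-\Pi\varphi,\psi)=0$ for $\psi\in V^\ell$. By Céa's lemma, $w=y-\Pi y$ satisfies $\|w\|_H\le C\|y-\mathcal P^\ell y\|_V$. The function $\Theta(t)=\int_0^t(\Pi y-y_{V^\ell}(u))$ solves

$$\langle\Theta_t,\psi\rangle_H+a(\Theta,\psi)=-\langle w,\psi\rangle_H\quad(\psi\in V^\ell),\qquad\Theta(0)=0.$$

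Set $w=0$ for $t>T$ and continue $\Theta$ by this equation. Transforming and using (3.2), we get $|\omega|\|\hat\Theta(\mathrm i\omega)\|_H\le C\|\hat w(\mathrm i\omega)\|_H$. Thus $\|\Theta_t\|_{L^2(0,T;H)}\le C\|w\|_{L^2(0,T;H)}$. Since $y-y_{V^\ell}(u)=w+\Theta_t$, the claim follows. $\square$

**Proposition 3.5.** *For both ensembles, $\Lambda_\ell\le Ce^{-c\sqrt\ell}$.*

*Proof.* By Lemma 3.3, for a small constant $\eta>0$, the function $F_V$ is holomorphic and bounded by $C$ in $V$ on every disc $|s-\mathrm i\omega|\le2\eta(1+|\omega|)$.

Cover $[0,e^n]$ by $Cn$ intervals of the form $|\omega-\omega_k|\le\eta(1+\omega_k)$. On each of them, the Taylor polynomial of degree $n-1$ at $\mathrm i\omega_k$ approximates $F_V(\mathrm i\omega)$ up to $C2^{-n}$. The real and imaginary parts of all Taylor coefficients span a real space of dimension at most $Cn^2$. For $\omega\ge e^n$ we have $\|F_V(\mathrm i\omega)\|_V\le Ce^{-\gamma n}$, and negative $\omega$ follow by conjugation.

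Hence the complexification of this space approximates all $F_V(\mathrm i\omega)$ up to $Ce^{-\gamma n}$. Take the sum of these spaces over the $m$ actuators. Plancherel's theorem and the minimality in (3.1) give $\Lambda_\ell\le Ce^{-2\gamma n}$ for $\ell\ge Cn^2$. $\square$

## 4. POD error estimates

We begin with three lemmas from function theory. Recall that $\log\|h\|$ is subharmonic if $h$ is holomorphic with values in a Hilbert space.

**Lemma 4.1.** *Let $h$ be holomorphic with $\|h\|\le1$ in $\operatorname{Re}\zeta>0$. Suppose $\|h\|\le e^{-N}$ for $|\zeta-x|\le x/20$, where $x,N>0$. Then*

$$\log\|h(\zeta)\|\le-\frac{Nx\operatorname{Re}\zeta}{2|\zeta+x|^2}\qquad(\operatorname{Re}\zeta>0).$$

*Proof.* Put $w=(\zeta-x)/(\zeta+x)$. The given disc contains the set $|w|\le1/41$. By the three circles theorem,

$$\log\|h\|\le-N\min\Big\{1,\frac{\log(1/|w|)}{\log41}\Big\}.$$

Now use $\log41<4$ and $\log(1/|w|)\ge\frac12(1-|w|^2)=2x\operatorname{Re}\zeta/|\zeta+x|^2$. $\square$

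**Lemma 4.2.** *Every nonzero $g\in L^2(0,T)$ satisfies $\liminf_{r\to\infty}r^{-1}\log\mathfrak m_g(r)\ge0$.*

*Proof.* We may assume $t_0=0$ and $\|g\|_{L^1}=1$. Suppose that $\mathfrak m_g(r)\le e^{-\delta r}$ for some $\delta>0$ along a sequence $r\to\infty$. Applying Lemma 4.1 with $x=r$ and passing to the limit gives $|\hat g(s)|\le e^{-\delta\operatorname{Re}s/2}$ for $\operatorname{Re}s>0$.

By the Paley–Wiener theorem, applied to $e^{\delta s/2}\hat g(s)/(1+s)$, the convolution of $g$ with $e^{-t}$ vanishes on $(0,\delta/2)$. Then so does $g$, which contradicts $t_0=0$. $\square$

**Lemma 4.3.** *Let $\Delta$ be holomorphic in $\Sigma$ with $\|\Delta(s)\|\le K|s|^{-\beta_1}/\mathfrak c(s)$. Suppose $\|\Delta\|\le Kr^{-\beta_1}e^{-N}$ on $D_r$, where $N>0$. Then for $\operatorname{Re}s\ge0$, $s\ne0$,*

$$\|\Delta(s)\|\le CK|s|^{-\beta_1}\exp\Big(-cN\min\Big\{\frac r{|s|},\frac{|s|}r\Big\}^{1/q}\Big).$$

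*Proof.* By scaling we take $K=r=1$. The maps $\zeta\mapsto\zeta^{\pm q}$ send the right half-plane onto $\Sigma$. By concavity of the sine,

$$\mathfrak c(\zeta^{\pm q})=\sin\Big(\frac q2\Big(\frac\pi2-|\arg\zeta|\Big)\Big)\ge\frac{\operatorname{Re}\zeta}{2|\zeta|}.$$

Choose the sign so that $s=\zeta_0^{\pm q}$ with $|\zeta_0|\le1$. Since $|\arg\zeta_0|\le\pi/(2q)$, the number $\delta=\frac12\operatorname{Re}\zeta_0$ satisfies $c|\zeta_0|\le\delta\le\frac12$.

The function $f(\zeta)=\zeta^{\pm q\beta_1}\Delta(\zeta^{\pm q})$ obeys $\|f(\zeta)\|\le2|\zeta|/\operatorname{Re}\zeta$. For $|\zeta-1|\le1/20$ we have $|\zeta^{\pm q}-1|\le(19/20)^{-2}-1<1/8$, and so $\|f(\zeta)\|\le\frac98e^{-N}$. Consequently

$$h(\zeta)=\frac{\delta f(\zeta+\delta)}{2(\zeta+\delta)}$$

satisfies the assumptions of Lemma 4.1 with $x=1-\delta$. At $\zeta=\zeta_0-\delta$ that lemma gives $\|h\|\le e^{-N\delta/16}$. Thus $\|f(\zeta_0)\|\le Ce^{-cN|\zeta_0|}$, which is the assertion. $\square$

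We can now show that a Galerkin model which reproduces one nontrivial response reproduces all responses.

**Theorem 4.4.** *Let $b$ satisfy (2.2), let $g\in L^2(0,T)$ be nonzero with onset $t_0$, and let $t_0<t_1\le T$. Suppose that a finite-dimensional space $X\subset V$ satisfies*

$$\|y[b,g]-y_X[b,g]\|_{L^2(0,t_1;H)}\le\varepsilon.$$

*a) As $\varepsilon\to0$, we have $E_k(X,b)=o\big(|\log\varepsilon|^{-(1+q)\beta_k}\big)$ for $k=1,2$.*

*b) If $g$ has finite order, then $E_1(X,b)+E_2(X,b)\le C\varepsilon^\theta$ for some $\theta>0$.*

*The constants and the $o$-term depend only on $g,t_1,T,c_V,\vartheta,M,\gamma$.*

*Proof.* Since $E_1+E_2\le C$, we may assume that $L=\log(1/\varepsilon)$ is large. We may also assume $\Delta\not\equiv0$. Shift the onset to $0$ and put $\tau=t_1-t_0$.

The function $y[b,g]-y_X[b,g]$ has norm at most $\varepsilon$ in $L^2(0,\tau;H)$ and at most $C$ in $L^2(0,\infty;H)$. Splitting its Laplace integral at $\tau$ yields

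$$|\hat g(s)|\,\|\Delta(s)\|_H\le\varepsilon+Ce^{-\tau\operatorname{Re}s}\qquad(\operatorname{Re}s\ge\tfrac12). \tag{4.1}$$

By Lemma 3.3 there is a constant $K$ such that $\|\Delta(s)\|_H\le K|s|^{-\beta_1}/\mathfrak c(s)$ in $\Sigma$, and $\|\Delta(s)\|_H\le Kr^{-\beta_1}$ whenever $|s-r|\le5r/8$.

Call $r$ *admissible* if

$$r\ge3L/\tau\qquad\text{and}\qquad\mathfrak m_g(r)\ge re^{-L/2}.$$

For such $r$, choose $s_0\in D_r$ with $|\hat g(s_0)|=\mathfrak m_g(r)$. The disc $|s-s_0|\le r/2$ lies in $|s-r|\le5r/8$. On it, the right side of (4.1) is at most $C\varepsilon$, and the subharmonic function

$$v=\log\big(r^{\beta_1}\|\Delta\|_H/K\big)$$

is nonpositive. The mean of $\log|\hat g|$ over the boundary circle is at least $\log\mathfrak m_g(r)$. Since $\beta_1\le1$, the mean of $v$ over this circle is therefore at most $\log C-L/2$.

The Poisson kernel is at least $1/3$ on the concentric disc of half the radius, which contains $D_r$. Hence $v\le-L/7$ on $D_r$ for large $L$. Lemma 4.3 now gives a constant $c_0>0$ such that, for every admissible $r$,

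$$\|\Delta(s)\|_H\le C|s|^{-\beta_1}\exp\Big(-c_0L\min\Big\{\frac r{|s|},\frac{|s|}r\Big\}^{1/q}\Big)\qquad(\operatorname{Re}s>0). \tag{4.2}$$

a) Fix $\mu\ge3/\tau$. By Lemma 4.2, $r=\mu L$ is admissible for all sufficiently large $L$. Put $R=\mu L^{1+q}$. On the line $\operatorname{Re}s=1$, estimate (4.2) implies

$$\|\Delta(s)\|_H\le\begin{cases}C\exp(-c_0\mu^{-1/q}L^{1-1/q}),&|s|\le r,\\[2pt] C|s|^{-\beta_1}\exp\big(-c_0(R/|s|)^{1/q}\big),&|s|\ge r.\end{cases}$$

As $q>1$, the first range contributes less than any power of $1/L$ to (3.3). By scaling, the second bound has supremum at most $CR^{-\beta_1}$ and $L^2$ norm at most $CR^{1/2-\beta_1}=CR^{-\beta_2}$. Thus

$$\limsup_{L\to\infty}L^{(1+q)\beta_k}E_k\le C\mu^{-\beta_k},$$

uniformly over all $X$, $b$ and operators satisfying the hypotheses. Since $C$ does not depend on $\mu$, a) follows.

b) For large $L$, all $r$ between $r_-=3L/\tau$ and $r_+=e^{L/(2\nu+2)}$ are admissible. Because $q>1$, we can choose $\eta\in(0,1)$ with

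$$3T\eta^q/\tau\le c_0\eta/2,\qquad c_0\eta\le\gamma/(4\nu+4).$$

Let $\operatorname{Re}s=\rho:=\eta^qr_-$. If $|s|\le r_+$, we apply (4.2) with $r=\max\{|s|,r_-\}$ and obtain

$$\|\Delta(s)\|_H\le C|s|^{-\beta_1}e^{-c_0\eta L}.$$

If $|s|\ge r_+$, Lemma 3.3 gives $\|\Delta(s)\|_H\le C|s|^{-(1+\gamma)/2}r_+^{-\gamma/2}$. Since $\rho\ge1$ for large $L$, in both cases

$$e^{\rho T}\|\Delta(s)\|_H\le C|s|^{-(1+\gamma)/2}e^{-c_0\eta L/2}.$$

Now (3.3) proves b) with $\theta=c_0\eta/2$. $\square$

**Theorem 4.5.** *Assume (2.1) and (2.2), and let $g_1,\dots,g_m\in L^2(0,T)$ be nonzero.*

*a) For ensemble (I) there is a sequence $\delta_\ell\to0$ such that*

$$\|\bar u-\bar u^\ell\|\le\frac{\hat J(\bar u)^{1/2}}{\sigma}\,\delta_\ell\,\ell^{-(1+q)\beta/2}.$$

*For symmetric $a$ the exponent is $3\beta/2$.*

*b) Let all $g_j$ have finite order. Use ensemble (I), or use ensemble (II) and assume that the onsets of the $g_j$ are pairwise distinct. Then there is $\theta>0$ such that*

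$$\|\bar u-\bar u^\ell\|\le C\,\frac{\hat J(\bar u)^{1/2}}{\sigma}\,\Lambda_\ell^{\theta}\le C'\,\frac{\hat J(\bar u)^{1/2}}{\sigma}\,e^{-c\sqrt\ell}.$$

*The quantities $\delta_\ell,\theta,c,C,C'$ depend only on the $g_j$ and on $T,m,c_V,\vartheta,M,\gamma,\alpha_1,\alpha_2$.*

*Proof.* By Proposition 2.1 it suffices to estimate

$$\|\mathcal S-\mathcal S_{V^\ell}\|\le\sum_{j=1}^m\big(\sqrt{\alpha_1}\,E_1(V^\ell,b_j)+\sqrt{\alpha_2}\,E_2(V^\ell,b_j)\big).$$

Put $d_j=y[b_j,g_j]-y_{V^\ell}[b_j,g_j]$. For ensemble (I), identity (3.1) and Propositions 3.4 and 3.5 give

$$\|d_j\|_{L^2(0,T;H)}\le C\Lambda_\ell^{1/2}\le Ce^{-c\sqrt\ell}.$$

Both assertions follow from Theorem 4.4 with $t_1=T$.

For ensemble (II) we have $\|\sum_jd_j\|_{L^2(0,T;H)}\le C\Lambda_\ell^{1/2}$. Number the actuators so that the onsets are $\tau_1<\dots<\tau_m$, and put $\tau_{m+1}=T$. On $(0,\tau_{j+1})$ the functions $d_i$ with $i>j$ vanish. Hence

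$$\|d_j\|_{L^2(0,\tau_{j+1};H)}\le C\Lambda_\ell^{1/2}+\sum_{i<j}E_1(V^\ell,b_i)\|g_i\|.$$

By induction on $j$, Theorem 4.4 b) bounds each $E_k(V^\ell,b_j)$ by a constant times a positive power of $\Lambda_\ell$. $\square$

**Remark 4.6.**

a) For symmetric $a$ and $\alpha_2=0$, every nonzero reference control gives the rate $o(\ell^{-3/2})$ for an actuator in $H$, and $o(\ell^{-9/8})$ for a Neumann actuator. We have not tried to optimize $\theta$ and $c$ in Theorem 4.5 b).

b) Some condition on the onsets is needed for ensemble (II). Let $\varphi\in D(A)$ be nonzero and not an eigenvector. Take $b_1=\varphi$, $b_2=A\varphi$ and $(g_1,g_2)=(1,t)$. The snapshots $y(t)=t\varphi$ span a line, whereas the reachable states do not.

c) The same example can be read as one time-dependent actuator $\varphi+tA\varphi$ driven by the control $1$. So the theorem does not extend to moving actuators. The experiment in [7, Section 5.2], where adjoint snapshots were found to be important, has an actuator of that kind. ◊

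## 5. Sharpness of the estimates

In this section $a$ is symmetric, $m=1$ and $\mathcal U_{\mathsf{ad}}=\mathcal U$. The parameters $\alpha_1,\alpha_2,\sigma$ are fixed. We assume that the spectrum has bounded gaps:

**(G)** There is $D>0$ such that every interval $[x,x+D]$, $x\ge0$, contains an eigenvalue of $A$.

By Legendre's three-square theorem, (G) holds for $A=1-\nabla^2$ on $(0,\pi)^3$ with Neumann conditions.

For each eigenvalue $\kappa$ fix an eigenvector $\phi_\kappa$ with $\|\phi_\kappa\|_V=1$. We use actuators $b=\sum_\kappa w_\kappa A\phi_\kappa$ with $w_\kappa\ge0$. Since $|\langle A\phi_\kappa,\varphi\rangle|\le\min\{\|\varphi\|_V,\kappa^{1/2}\|\varphi\|_H\}$, condition (2.2) holds with $M=\sum w_\kappa\kappa^\gamma$. The state satisfies

$$\langle y(u),A\phi_\kappa\rangle_H=w_\kappa\mathcal K_\kappa u,\qquad(\mathcal K_\kappa u)(t)=\kappa\int_0^te^{-\kappa(t-s)}u(s)\,\mathrm ds.$$

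Each $\mathcal K_\kappa$ is a contraction in $L^2(0,T)$. For $\omega>0$ we have

$$\Big|\mathcal K_\kappa e^{\omega(\cdot-T)}-\frac\kappa{\kappa+\omega}e^{\omega(\cdot-T)}\Big|\le e^{-\omega T}\quad\text{on }[0,T]. \tag{5.1}$$

Finally, $\bar u_X=(\sigma+\mathcal S_X^*\mathcal S_X)^{-1}\mathcal S_X^*z$ depends linearly on the target, and

$$\|\bar u-\bar u_X\|\ge\frac{\|\mathcal S^*z\|}{\sigma+\|\mathcal S\|^2}-\frac{\|\mathcal S_X^*z\|}\sigma. \tag{5.2}$$

**Lemma 5.1.** *Let $\omega_1,\dots,\omega_n>0$ satisfy $\log(\omega_{i+1}/\omega_i)\ge\eta>0$, and let $\zeta\in\{1,\mathrm i\}$. The matrix $\mathsf C_{ki}=\omega_i/(\omega_i+\zeta\omega_k)$ satisfies $\|\mathsf C^{-1}\|\le4ne^{\pi^2/\eta}$.*

*Proof.* The formula for the inverse of a Cauchy matrix [15] reads

$$(\mathsf C^{-1})_{ik}=\frac{\prod_p(\omega_i+\zeta\omega_p)\prod_p(\omega_p+\zeta\omega_k)}{\omega_i(\omega_i+\zeta\omega_k)\prod_{p\ne i}(\omega_i-\omega_p)\prod_{p\ne k}\zeta(\omega_k-\omega_p)}.$$

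Its modulus is at most $4B_iB_k$, where $B_i=\prod_{p\ne i}(\omega_i+\omega_p)/|\omega_i-\omega_p|$. Moreover,

$$\log B_i\le2\sum_{d\ge1}\log\coth\frac{d\eta}2\le\frac2\eta\int_0^\infty\log\coth\frac x2\,\mathrm dx=\frac{\pi^2}{2\eta}.\qquad\square$$

### 5.1. The root-exponential rate

**Theorem 5.2.** *Assume (G). There are $b\in H$ and $c,C>0$ with the following property. For every $\ell$ and every $X\subset V$ with $\dim X\le\ell$, some target of norm one gives*

$$\|\bar u-\bar u_X\|\ge ce^{-C\sqrt\ell}.$$

*Proof.* Select one eigenvalue in each interval $[2kD,(2k+1)D]$, $k\ge1$. Put $w_\kappa=\kappa^{-2}$ for these and $w_\kappa=0$ for all others. Then $b\in H$.

It suffices to treat large $\ell$. With $N=\sqrt\ell$, choose selected eigenvalues

$$\omega_i\in[e^{N+2i/N},\,e^{N+2i/N}+3D],\qquad i=1,\dots,\ell+1.$$

They lie in $[e^N,e^{4N}]$ and satisfy the hypothesis of Lemma 5.1 with $\eta=1/N$.

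There is a unit vector $v=\sum_iv_i\phi_{\omega_i}$ that is $V$-orthogonal to $X$. Take $z_1(t)=z_2=Av$. This target has norm at most $Ce^{2N}$, and $\mathcal S_X^*z=0$. For $u_k(t)=e^{\omega_k(t-T)}$, estimate (5.1) gives

$$\langle\mathcal Su_k,z\rangle=\Big(\alpha_1\int_0^Tu_k\,\mathrm dt+\alpha_2\Big)\sum_i\frac{\omega_i}{\omega_i+\omega_k}\,w_{\omega_i}v_i+O(e^{-Te^N}).$$

By Lemma 5.1, the modulus of this expression is at least $e^{-CN}$ for some $k$. The claim follows from (5.2) after normalizing the target. $\square$

Together with Theorem 4.5 b), this shows that $\Lambda_\ell\ge ce^{-C\sqrt\ell}$ for this actuator and every reference control of finite order. The exponential decay used as an ansatz in [7, Section 5.1] therefore does not hold asymptotically in general.

### 5.2. The algebraic rate

**Theorem 5.3.** *Assume (G) and let $\gamma\in(0,1/2]$. There are an actuator $b$ satisfying (2.2), a nonzero reference control $g\in C_c^\infty(0,T)$ and a target such that*

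$$\limsup_{\ell\to\infty}\ \ell^{3\beta/2}(\log\ell)^4\,\|\bar u-\bar u^\ell\|=\infty.$$

The construction makes POD spend about $N^2$ modes on frequencies beyond $e^N$. It then misses a direction that is active at frequencies of about $N^3$.

*Proof.* By Ingham's theorem [8] there is a real nonzero $\chi\in C_c^\infty(0,T)$ with

$$|\hat\chi(\mathrm i\omega)|\le C\exp\big(-|\omega|/\log^2(e+|\omega|)\big). \tag{5.3}$$

We construct $b$ and $g=\sum_{j\ge1}g^{(j)}$ in stages. At stage $j$ we choose a large integer $N=N_j$ and put

$$n=4jN,\qquad R=n^3\log^3n,\qquad\ell=\lfloor N^2/1000\rfloor,\qquad\mu=e^{-2jN}.$$

Constants and $o(N)$-terms may depend on $j$ and on earlier stages, but not on $N$ or on later stages.

*Step 1: a rational function that is small at low frequencies.* Let $\xi_{-1}=1$ and $\xi_k=k^2+2$ for $0\le k\le n$. Choose eigenvalues $\kappa_k\in[R/\xi_k,R/\xi_k+D]$ and put $x_k=R/\kappa_k$. Then $\xi_k-D\xi_k^2/R\le x_k\le\xi_k$.

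For $i<k$ we have $\xi_k-\xi_i\ge\frac12(k-i)\xi_k^{1/2}$. It follows that

$$|x_i-x_k|\ge|\xi_i-\xi_k|\Big(1-\frac{Cn^3}{R\,|i-k|}\Big)\qquad(i\ne k).$$

For large $N$, the product of the last factors over $i\ne k$ is at least $1/2$. Also,

$$\prod_{0\le i\le n,\ i\ne k}|i^2-k^2|=\tfrac12(n-k)!\,(n+k)!\ge\tfrac12(n!)^2\qquad(1\le k\le n),$$

and this product equals $(n!)^2$ for $k=0$. Including the node $\xi_{-1}$, we obtain

$$\prod_{i\ne k}|x_i-x_k|\ge\tfrac14(1+k^2)(n!)^2\qquad(-1\le k\le n).$$

With $x=R/s$, partial fractions give

$$G(s):=\frac{(n!)^2\,x}{\prod_{k=-1}^n(x+x_k)}=\sum_{k=-1}^nc_k\frac{\kappa_k}{s+\kappa_k},\qquad|c_k|\le\frac4{1+k^2}. \tag{5.4}$$

From the product form and $|x+x_k|\ge|x|$ for imaginary $x$, we read off

$$G(R)\ge\frac16\prod_{k\ge1}\Big(1+\frac3{k^2}\Big)^{-1},\qquad|G(\mathrm i\omega)|\le e^{-n}\quad\text{for }|\omega|\le\frac R{en^2}. \tag{5.5}$$

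Let $\mathcal G=\sum_kc_k\mathcal K_{\kappa_k}$, the convolution operator with transfer function $G$. Its norm is at most $C$. Define

$$w_{\kappa_k}=2^{-j}R^{-\gamma}(1+k^2)^{-1/2},\qquad v=\sum_kc_k(1+k^2)^{1/2}\phi_{\kappa_k}.$$

Then $\|v\|_V\le C$, $\|Av\|_H\le CR^{1/2}$, and

$$\langle y(u),Av\rangle_H=2^{-j}R^{-\gamma}\mathcal Gu. \tag{5.6}$$

*Step 2: the high frequencies.* For $i=1,\dots,\ell$ choose eigenvalues

$$\omega_i\in[e^{N+200i/N},\,e^{N+200i/N}+D].$$

For large $N$ they lie in $[e^N,2e^{1.2N}]$ and satisfy the hypothesis of Lemma 5.1 with $\eta=100/N$. Define

$$w_{\omega_i}=2^{-j}\ell^{-1}\omega_i^{-\gamma},\qquad g^{(j)}(t)=\mu\,\chi(t)\sum_{i=1}^\ell\cos(\omega_it).$$

We take $N$ so large that all eigenvalues chosen at this stage are distinct and exceed those of earlier stages. Eigenvalues that are never chosen get weight zero. Since $\kappa_k\le4R/(1+k^2)$, stage $j$ contributes at most $C_\gamma2^{-j}$ to $\sum w_\kappa\kappa^\gamma$, where $C_\gamma$ depends only on $\gamma$. Hence (2.2) holds with $M=C_\gamma$.

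As $\|g^{(j)}\|_{C^j}\to0$ for $N\to\infty$, we can also require

$$\|g^{(j)}\|_{C^j}\le2^{-j},\qquad\|g^{(j)}\|_{L^2}\le2^{-j}e^{-4iN_i}\quad(i<j).$$

Then $g\in C_c^\infty(0,T)$. Write $g=g_<+g^{(j)}+g_>$, where $g_<$ collects the earlier stages. The later ones satisfy $\|g_>\|_{L^2}\le e^{-n}\le\mu e^{-N}$.

We shall use the following consequence of integration by parts. Uniformly in $\kappa>0$,

$$\mathcal K_\kappa(\chi e^{\mathrm i\omega t})=\frac\kappa{\kappa+\mathrm i\omega}\,\chi e^{\mathrm i\omega t}+O(1/|\omega|)\quad\text{in }L^2(0,T). \tag{5.7}$$

*Step 3: the POD space almost misses $v$.* For $\psi\in V$ put $\mathcal Y^*\psi=\langle y(g)(\cdot),\psi\rangle_V$, so that $\|\mathcal Y^*\psi\|_{L^2(0,T)}^2=\langle\mathcal R\psi,\psi\rangle_V$.

The function $g_<$ is $\chi$ times a fixed trigonometric sum. By (5.3), the $L^2$ norm of its Fourier transform outside $|\omega|\le R/(en^2)$ is at most $Ce^{-cn\log n}$. Hence (5.5) gives $\|\mathcal Gg_<\|\le Ce^{-n}$. Further, $\|\mathcal Gg_>\|\le Ce^{-n}$, and (5.7) gives $\|\mathcal Gg^{(j)}\|\le C\mu\ell Re^{-N}$. By (5.6),

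$$\|\mathcal Y^*v\|\le\mu e^{-N+o(N)}. \tag{5.8}$$

To bound $\lambda_\ell$ from below, consider the matrix

$$\Gamma_{ki}=\int_0^T\chi(t)e^{-\mathrm i\omega_kt}(\mathcal K_{\omega_i}g)(t)\,\mathrm dt,\qquad1\le i,k\le\ell.$$

The contribution of $g_>$ is $O(\mu e^{-N})$. So is that of $g_<$, by $2j+1$ integrations by parts, because $\mathcal K_{\omega_i}$ commutes with differentiation on $g_<$. For $g^{(j)}$ we use (5.7) and the fact that distinct frequencies $\pm\omega_i$ are at least $e^N/N$ apart. The result is

$$\Gamma_{ki}=\mu\Big(\frac{\|\chi\|_{L^2}^2}2\,\frac{\omega_i}{\omega_i+\mathrm i\omega_k}+O(\ell Ne^{-N})\Big).$$

Since $\pi^2<10$, Lemma 5.1 shows that the smallest singular value of $\Gamma$ is at least $\mu e^{-0.1N-o(N)}$.

Let $\psi=\sum_ia_i\phi_{\omega_i}$ be a unit vector. The vector $\Gamma(w_{\omega_i}a_i)_i$ has the entries $\int_0^T\chi e^{-\mathrm i\omega_kt}\,\mathcal Y^*\psi\,\mathrm dt$, so its norm is at most $C\sqrt\ell\,\|\mathcal Y^*\psi\|$. Moreover, $w_{\omega_i}\ge e^{-0.6N-o(N)}$. The max-min principle therefore yields

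$$\lambda_\ell^{1/2}\ge\mu e^{-0.7N-o(N)}.$$

In particular $g\ne0$. As $\lambda_\ell\|\mathcal P^\ell v\|_V^2\le\|\mathcal Y^*v\|^2$, we conclude from (5.8) that, for large $N$,

$$\|\mathcal P^\ell v\|_V\le e^{-N/4}. \tag{5.9}$$

*Step 4: the error in the control.* Let $u_*(t)=\sqrt{2R}\,e^{R(t-T)}$, so that $\|u_*\|\le1$. Choose

$$(z_1,z_2)=\begin{cases}(R^{-1/2}u_*Av,\ 0)&\text{if }\alpha_2=0,\\ (0,\ R^{-1/2}Av)&\text{if }\alpha_2>0.\end{cases}$$

This target has norm at most $C$. By (5.1) and (5.4), $\mathcal Gu_*=G(R)u_*+O(R^{1/2}e^{-RT})$ uniformly on $[0,T]$. In both cases, (5.5) and (5.6) thus give

$$\|\mathcal S^*z\|\ge\langle\mathcal Su_*,z\rangle\ge cR^{-\beta}.$$

For the reduced model, $\langle F_{V^\ell}(s),Av\rangle_H=\langle F_{V^\ell}(s),\mathcal P^\ell v\rangle_V$. Lemma 3.3 and (5.9) imply, on $\operatorname{Re}s=1$,

$$|\langle F_{V^\ell}(s),Av\rangle_H|\le C\min\{e^{-N/4},R^{1/2}|s|^{-\beta_1}\}\le Ce^{-cN}|s|^{-(1+\gamma)/2}.$$

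The last inequality follows by taking a weighted geometric mean. The argument for (3.3), applied to this scalar transfer function, gives $\|\mathcal S_{V^\ell}^*z\|\le Ce^{-cN}$.

By (5.2), the linear map $(z_1,z_2)\mapsto\bar u-\bar u^\ell$ has norm at least

$$cR^{-\beta}\ge c\,\ell^{-3\beta/2}(\log\ell)^{-3}.$$

We choose $N_j$ so large that this exceeds $j\,\ell^{-3\beta/2}(\log\ell)^{-4}$. The uniform boundedness principle then provides a single target with the asserted property. $\square$
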